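\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}

\title{A Short Proof of the $\ell_q$ Bound for Neural Network Compression\\ by Merging Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning aims to remove most connections of a trained network while changing its output very little. Yang, Wang, Ding and Yang showed that the error of keeping $m$ inputs per neuron is controlled by the $\ell_q$-norms of the weights ($0<q\le1$) and decays like $m^{1/2-1/q}$. Their proof rests on a sparse approximation theorem, which is usually obtained by separating large weights from small ones and applying Maurey's lemma to the small ones. We give a self-contained proof that needs neither step. It repeats one operation: merge the two smallest weights of a neuron, and keep the better of their two connections. Merging cannot increase the $\ell_q$-norm, and the rate follows by summing the costs of the merges. We obtain the full theorem with the universal constant equal to $2$, and with one pruned network for all $q$.
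\end{abstract}

\section{Introduction}

Large neural networks are expensive to store and evaluate, yet many of their connections can often be removed at little cost in accuracy~\cite{han}. A theory of pruning should say which networks allow this, and to what extent. Yang, Wang, Ding and Yang~\cite{yang} gave an answer in terms of the $\ell_q$-norms of the weights, $0<q\le1$. Their main theorem bounds the error of a deep network in which every neuron of the last $S$ layers keeps a prescribed number of inputs.

The difficulty of that theorem lies in a single neuron. One must approximate a combination $\sum_jw_jh_j$ of functions of norm at most one by $m$ terms, with error $C\norm{w}_q m^{1/2-1/q}$, while controlling the $\ell_1$-norm of the new coefficients. In~\cite{yang} this is quoted from Gao, Ing and Yang~\cite{gao} and Wang et al.~\cite{wang}, and the rate goes back to DeVore and Temlyakov~\cite{devore}. The simplest earlier proof that we know has four parts; see~\cite{wang} and the proof of Corollary~3.3 in~\cite{temlyakov}. One sets the large coefficients aside, estimates the $\ell_1$-norm of the remaining tail, approximates the tail by Maurey's sampling lemma~\cite{pisier} or a greedy substitute, and divides the $m$ available terms between the two groups. An even division gives the constant $2^{1/q-1/2}$, as in \cite[Theorem~1(ii)]{wang}. This is unbounded as $q\to0$, so the universal constant stated in~\cite{yang} takes further work along this route.

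In this paper, we replace the four parts by one repeated step. If $r$ weights are nonzero, take the two smallest magnitudes $a$ and $b$, and put $a+b$ on one of their two connections. Because $(a+b)^q\le a^q+b^q$, the $\ell_q$-norm never grows, so $ab\le\norm{w}_q^2r^{-2/q}$ at every stage. The better of the two connections adds at most $4ab$ to the squared error. Summing over $r>m$ gives the rate and the universal constant together. There is no threshold, tail estimate, sampling or division of the budget, and there is no parameter to choose. The passage to a deep network is then the usual one-step perturbation recursion (see, e.g., \cite{neyshabur}), which replaces the nested induction over pruning steps and layers in~\cite{yang}.

The merging operation is not new. Combining the two smallest weights is Huffman's rule~\cite{huffman}. With a random survivor, it is the reduction step of Ting's Unbiased Space Saving sketch \cite[Section~5.3]{ting}, and a close relative of pivotal sampling~\cite{deville} and dependent rounding~\cite{srinivasan}. Pivotal sampling has been used to sparsify vectors~\cite{weare} and to strengthen Maurey's method~\cite{tinarrage}. The closest error analyses are those of Zhang \cite[Appendix~G]{zhang} and Wang and Li~\cite{wangli}. They remove coordinates successively along a martingale and obtain sharp bounds for convex combinations, which correspond to $q=1$. For peaked weights, \cite{wangli} again sets the large coordinates aside. Our contribution is the observation that the $\ell_q$-norm is monotone under merging, so that the elimination by itself yields the rate for every $q\le1$. We are not aware of an earlier proof along these lines.

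\section{Problem formulation}\label{sec:form}

We work in the setting of~\cite{yang}. The input $X=(x_1,\dots,x_{n_0})$ has distribution $\mu_X$, and the activation $\sigma$ is $\rho$-Lipschitz. The pre-trained network $f_T$, with widths $n_0,\dots,n_L$ and $n_L=1$, is defined by
\[
f_j^{(0)}=x_j,\qquad
g_i^{(k+1)}=\sum_{j=1}^{n_k}w_{ij}^{(k)}f_j^{(k)},\qquad
f_i^{(k+1)}=\sigma\bigl(g_i^{(k+1)}\bigr),\qquad
f_T=g_1^{(L)},
\]
for $0\le k<L$. Biases may be represented by constant neurons, whose values are unaffected by pruning. We write $w_i^{(k)}\in\real^{n_k}$ for the weights entering neuron $i$ of layer $k+1$.

Pruning replaces each $w_i^{(k)}$ by a vector $\tilde w_i^{(k)}$ with at most $m_k$ nonzero entries, whose values may differ from the original ones. For $1\le S\le L$, let $f_T^{(S)}$ be the network that uses $\tilde w_i^{(k)}$ for $k\ge L-S$ and $w_i^{(k)}$ for $k<L-S$. This is the $S$-step backward approximation of~\cite{yang}.

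\medskip\noindent\textbf{Notation.}
For a vector $w$, let $\norm{w}_0$ be its number of nonzero entries, and let $\norm{w}_q=(\sum_j|w_j|^q)^{1/q}$ for $0<q\le1$. The inequality $(a+b)^q\le a^q+b^q$ for $a,b\ge0$ gives $\norm{w}_1\le\norm{w}_q$. For a function, $\norm{\cdot}_2$ is the norm of $L_2(\mu_X)$. Given exponents $q_k\in(0,1]$, put\footnote{In~\cite{yang} the range of $i$ in $t_k$ is printed as $1\le i\le n_k$. There, as here, $i$ labels the neurons of layer $k+1$, and we take the maximum over those.}
\[
t_k=\max_i\norm{w_i^{(k)}}_{q_k},\qquad B_k=\max_{1\le j\le n_k}\norm{f_j^{(k)}}_2 .
\]
A bound that involves an infinite $B_k$ is read as vacuous.

\section{Theoretical characterization of compressibility by merging}\label{sec:thm}

The following is Theorem~1 of~\cite{yang}, with its universal constant made explicit.

\begin{theorem}[Error bound after pruning]\label{thm:main}
Fix integers $1\le m_k\le n_k$ for $0\le k<L$. There are vectors $\tilde w_i^{(k)}$ with $\norm{\tilde w_i^{(k)}}_0\le m_k$ such that, for all $1\le S\le L$, all $q_0,\dots,q_{L-1}\in(0,1]$ and every square-integrable $f$,
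\begin{equation}\label{eq:main}
\norm{f-f_T^{(S)}}_2\le\norm{f-f_T}_2
+2\sum_{k=L-S}^{L-1}\rho^{\,L-1-k}\,t_{L-1}t_{L-2}\cdots t_k\;m_k^{1/2-1/q_k}B_k .
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It uses none of the results cited above.

\begin{remark}
If $f$ is the regression function $\E(Y\mid X=\cdot)$ of a square-integrable response $Y$, then \eqref{eq:main} compares the root generalization errors of the pruned and the original network. The pruned weights do not depend on $f$, $S$ or the exponents. In particular, the bound may be minimized over the $q_k$ after pruning.
\end{remark}

\begin{remark}
The proof allows the factor $2$ in the $k$-th term to be replaced by $2\sqrt{q_k/(2-q_k)}$; see~\eqref{eq:sum}. The order $\sqrt q$ of this constant is optimal. Take $L=1$, with $n$ orthonormal inputs and all weights equal to $n^{-1/q}$, so that $t_0=B_0=1$. Any $m$-term approximation has squared error at least
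\[
(n-m)n^{-2/q}=(\lambda-1)\lambda^{-2/q}\,m^{1-2/q},\qquad \lambda=n/m .
\]
As $\lambda\to1+q/2$, the factor $(\lambda-1)\lambda^{-2/q}$ tends to a limit of at least $q/(2e)$.
\end{remark}

\section{Pruning algorithms}\label{sec:alg}

The proof is constructive. To prune a neuron with weights $w$ and inputs $h_1,\dots,h_n$ down to $m$ connections, start from $v=w$ and repeat the following step while $\norm{v}_0>m$.
\begin{quote}
\textbf{Merge.} Find two nonzero entries of $v$ with the smallest magnitudes, $a$ and $b$. Give one of them, the \emph{survivor}, magnitude $a+b$ without changing its sign. Set the other to zero.
\end{quote}
Ties are broken by index. The $h_j$ are neurons of the original network, so the neurons can be pruned in any order. There are two natural rules for the survivor.

\medskip\noindent\textbf{Error-based merging.}
Choose the survivor that makes $\norm{\sum_j(v_j-w_j)h_j}_2$ smaller. This rule proves Theorem~\ref{thm:main}. It uses $\mu_X$ only through the inner products of the $h_j$.

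\medskip\noindent\textbf{Data-free merging.}
As in~\cite{ting}, let the entry of magnitude $a$ survive with probability $a/(a+b)$. This rule looks only at the weights, and takes $O(n\log n)$ operations with a heap. It satisfies the same bound in mean square.

\begin{theorem}\label{thm:random}
Apply data-free merging to every neuron, with fresh randomness at each merge. Then \eqref{eq:main} holds with its left side replaced by $\bigl(\E\norm{f-f_T^{(S)}}_2^2\bigr)^{1/2}$, where the expectation is over the merges.
\end{theorem}

The proof is in Appendix~\ref{app:random}. For comparison, the bound given in~\cite{yang} for magnitude-based pruning has $m_k^{1-1/q_k}$ in place of $2m_k^{1/2-1/q_k}$.

\section{Conclusion}

The $\ell_q$ compression bound follows from two facts about merging a pair of weights: it does not increase the $\ell_q$-norm, and its cost in squared error is controlled by the product of the two weights. The argument gives an explicit constant and a pruning rule that does not need to know $q$. We have not determined the best universal constant, and we have not tested either rule on trained networks.

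\section*{Appendices}
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with a single neuron.

\begin{lemma}\label{lem:merge}
Let $\norm{h_j}_2\le B<\infty$ for $1\le j\le n$, let $w\in\real^n$, and let $m\ge1$ be an integer. Error-based merging returns a vector $v$ with $\norm{v}_0\le m$, $\norm{v}_1=\norm{w}_1$, and
\[
\Bigl\lVert\sum_j(v_j-w_j)h_j\Bigr\rVert_2\le2B\norm{w}_q\,m^{1/2-1/q}
\qquad\text{for all }0<q\le1 .
\]
\end{lemma}

\begin{proof}
Moving signs into the $h_j$, we may assume $w\ge0$. Start from $v=w$. While $v$ has $r>m$ positive entries, a merge replaces the two smallest, $(v_i,v_j)=(a,b)$, by $(a+b,0)$ or $(0,a+b)$. This lowers $r$ by one and preserves $\norm{v}_1$. It does not increase $\norm{v}_q$, since $(a+b)^q\le a^q+b^q$. As $a$ and $b$ are the smallest of the $r$ positive entries,
\begin{equation}\label{eq:small}
(ab)^{q/2}\le\frac{a^q+b^q}{2}\le\frac{\norm{v}_q^q}{r}\le\frac{\norm{w}_q^q}{r}.
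\end{equation}
Let $u=\sum_l(v_l-w_l)h_l$ be the error before the merge, and let $d=h_i-h_j$. The two choices turn $u$ into $u+bd$ and $u-ad$. Expanding the squares gives
\begin{equation}\label{eq:average}
\frac{a}{a+b}\norm{u+bd}_2^2+\frac{b}{a+b}\norm{u-ad}_2^2=\norm{u}_2^2+ab\norm{d}_2^2 .
\end{equation}
Hence the better choice increases $\norm{u}_2^2$ by at most $ab\norm{d}_2^2$, which is at most $4B^2\norm{w}_q^2r^{-2/q}$ by~\eqref{eq:small}. The error is initially zero, and each $r>m$ occurs at most once. The lemma now follows from
\begin{equation}\label{eq:sum}
\sum_{r>m}r^{-2/q}\le\int_m^\infty x^{-2/q}\,dx=\frac{q}{2-q}\,m^{1-2/q}\le m^{1-2/q}
\end{equation}
by taking square roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Obtain $\tilde w_i^{(k)}$ from Lemma~\ref{lem:merge} with $w=w_i^{(k)}$, $h_j=f_j^{(k)}$ and $m=m_k$. (If $B_k=\infty$, take $\tilde w_i^{(k)}=0$; every bound involving that layer is vacuous.) Fix $S$, mark the neurons of $f_T^{(S)}$ with tildes, and put
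\[
D_k=\max_j\norm{\tilde f_j^{(k)}-f_j^{(k)}}_2,\qquad \varepsilon_k=2m_k^{1/2-1/q_k}B_k .
\]
For $L-S\le k<L$,
\begin{equation}\label{eq:split}
\tilde g_i^{(k+1)}-g_i^{(k+1)}
=\sum_j\tilde w_{ij}^{(k)}\bigl(\tilde f_j^{(k)}-f_j^{(k)}\bigr)
+\sum_j\bigl(\tilde w_{ij}^{(k)}-w_{ij}^{(k)}\bigr)f_j^{(k)} .
\end{equation}
The first sum has norm at most $t_kD_k$, because $\norm{\tilde w_i^{(k)}}_1=\norm{w_i^{(k)}}_1\le t_k$. The second has norm at most $t_k\varepsilon_k$ by the lemma. Since $\sigma$ is $\rho$-Lipschitz and $f_T=g_1^{(L)}$,
\[
D_{k+1}\le\rho\,t_k(D_k+\varepsilon_k),\qquad
\norm{f_T^{(S)}-f_T}_2\le t_{L-1}(D_{L-1}+\varepsilon_{L-1}).
\]
Starting from $D_{L-S}=0$, we obtain
\[
\norm{f_T^{(S)}-f_T}_2\le\sum_{k=L-S}^{L-1}\rho^{\,L-1-k}\,t_{L-1}\cdots t_k\,\varepsilon_k ,
\]
and the triangle inequality gives~\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

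For a random function $F$, write $\norm{F}_*=(\E\norm{F}_2^2)^{1/2}$. Under data-free merging, the relations $\norm{v}_1=\norm{w}_1$ and \eqref{eq:small} hold for every outcome. The left side of \eqref{eq:average} is the conditional expectation of the new squared error given the earlier merges. Summing over the merges proves Lemma~\ref{lem:merge} with the error measured in $\norm{\cdot}_*$.

Now define $D_k$ with $\norm{\cdot}_*$. The second sum in \eqref{eq:split} has $\norm{\cdot}_*$-norm at most $t_k\varepsilon_k$, as just shown. The functions $\tilde f_j^{(k)}$ depend only on merges in earlier layers, so they are independent of $\tilde w_i^{(k)}$. Conditioning on $\tilde w_i^{(k)}$ and using the triangle inequality therefore bounds the $\norm{\cdot}_*$-norm of the first sum by $t_kD_k$. The remaining lines of Appendix~\ref{app:main} hold unchanged in the norm $\norm{\cdot}_*$. \qed

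\end{document}
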